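# An Exact Risk Inflation Analysis for Knockoffs with Lasso Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds chosen to control the false discovery rate (FDR) estimate very sparse signals almost optimally. Weinstein, Barber and Candès asked whether this persists for the Lasso under linear sparsity: is there a level $q$ at which knockoff calibration comes within a small factor of the best penalty, whatever the signal, sample size and noise? We settle this question for their i.i.d. Gaussian design. No fixed level works. We locate the phase transition at which the risk inflation becomes infinite and, for conventional levels and a vanishing proportion of knockoffs, compute the inflation exactly. There is, however, a critical level, given explicitly in terms of the fraction of selected knockoffs, at which the inflation is at most $5/4$ in every problem and the Lasso's minimax risk is attained at every sparsity. Lowering this level anywhere makes the inflation infinite. Finally, if the estimate may leave the Lasso path, finite-sample FDR control at any level $q$ costs a factor of at most $1+2\log(1/q)$, and no procedure improves the leading term.

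## 1 Introduction

Suppose that a Lasso path has been computed for a linear model, and that one point on it must serve two purposes. The selected variables will be reported as discoveries, and the fitted coefficients will be used for prediction. The first purpose asks for a penalty at which the FDR is at most $q$, and the second for a penalty with small risk. We study how much risk is added by insisting on the first.

For very sparse signals, little is added. Abramovich et al. (2006) proved that FDR thresholding is adaptively minimax in the sequence model, and Jiang and Zhang (2013) proved that its smooth versions match the best threshold to first order. Su and Candès (2016) obtained minimaxity for SLOPE in the linear model. These results concern limits in which the signal becomes ever sparser.

Weinstein, Barber and Candès (2017), henceforth WBC, considered a fixed proportion $\epsilon$ of nonzero coefficients and a Gaussian design with $n/p\to\delta$. They chose the penalty by counting knockoff variables. Following Foster and George (1994), they defined the *risk inflation* $\nu(q)$ as the largest ratio, over all distributions of the nonzero coefficients, between the resulting risk and that of the best penalty. In their examples, with $\epsilon=0.1$ and $q=0.7$, the ratio stayed below $1.18$. They left open whether $\nu(q)$ is finite, and whether some $q$ keeps it near one for all parameters. Subsequent analyses of knockoffs in this regime have concentrated on power (Wang and Janson, 2022; Weinstein et al., 2023; Hidmi and Weinstein, 2026).

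Our answer has three parts. First, every fixed level fails in some problems. The oracle has bounded risk when $\delta$ exceeds the Donoho–Tanner curve $M(\epsilon)$. At level $q\le1/2$, with $o(p)$ knockoffs, the inflation is finite exactly when $\delta$ exceeds a strictly higher curve $M_q(\epsilon)$. For $q\le 1/7$ we give its exact value.

Second, the bound that WBC hoped for holds once the level may vary along the path. If a fraction $2\Phi(-\alpha)$ of the knockoffs is selected, use the level
$$q_*(\alpha)=\alpha\,\Phi(-\alpha)/\phi(\alpha).$$
The inflation is then at most $5/4$, on both sides of the Donoho–Tanner curve. Any continuous level that falls below $q_*$ somewhere has infinite inflation in some problem. The table gives the curves, and the value of $q_*$ at the stopping point for strong signals. At $\epsilon=0.1$ that value agrees with the level used by WBC.

| $\epsilon$ | 0.01 | 0.05 | 0.1 | 0.2 |
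|---|---|---|---|---|
| $M(\epsilon)$ | 0.06 | 0.20 | 0.33 | 0.51 |
| $M_{0.1}(\epsilon)$ | 0.12 | 0.44 | 0.75 | 1.26 |
| $q_*$ | 0.84 | 0.75 | 0.70 | 0.61 |

Third, the infinite inflation is caused by staying on the path. A two-stage procedure controls the FDR at any level $q$ in finite samples, and its inflation is exactly the largest relevant ratio $M_q/M$. This is at most $1+2\log(1/q)$.

The divergence results are close in spirit to Su, Bogdan and Candès (2017), who showed that the Lasso cannot combine high power with few false discoveries. The main work here lies in the upper bounds, which must hold for every signal distribution. If false discoveries are of no concern, minimizing a risk estimate already attains the oracle (Bayati et al., 2013; Mousavi et al., 2018; Miolane and Montanari, 2021).

Section 2 describes the oracle. Section 3 develops comparison inequalities for calibrated thresholds, and Section 4 uses them to analyze the inflation on the Lasso path. Section 5 treats the two-stage procedure, and Section 6 closes with a discussion.

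## 2 An oracle risk diagram

Consider $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf z$, where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries, the $z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $n/p\to\delta>0$. The $\beta_j$ are i.i.d. copies of $\Pi$, with $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. The Lasso estimate $\widehat{\boldsymbol\beta}(\lambda)$ minimizes $\frac12\|\mathbf y-\mathbf X\mathbf b\|^2+\lambda\|\mathbf b\|_1$. Since the features are uncorrelated, estimation error and excess prediction error are proportional.

Let $\eta_t$ denote soft thresholding, and let $W\sim\mathcal N(0,1)$ be independent of a random variable $\Theta$. Put
$$S_\Theta(t)=\mathbb P(|\Theta+W|>t),\qquad R_\Theta(t)=\mathbb E(\eta_t(\Theta+W)-\Theta)^2 .$$
We allow the value $\Theta=\infty$, for which $S=1$ and $R=1+t^2$. Two standard identities (Johnstone, 2019) are Stein's formula and the derivative at a constant $\Theta=\mu\ge0$:
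$$R_\Theta(t)=2S_\Theta(t)-1+\int_0^t2xS_\Theta(x)\,dx,\tag{1}$$
$$\partial_\mu R_\mu(t)=2\mu\,\mathbb P(|\mu+W|\le t).\tag{2}$$
Thus $R_\mu(t)$ is increasing and concave in $\mu^2$, and is at most $R_0(t)+\mu^2$. Considering the event $W\le0$ gives $R_\mu(t)\ge\frac12\min(\mu,t)^2$.

We abbreviate
$$s(t)=2\Phi(-t),\qquad u=1-s,\qquad \psi(t)=\phi(t)-t\Phi(-t),\qquad m=t+2\psi=tu+2\phi .$$
Then $R_0=s-2t\psi$, $R_0'=-4\psi$ and $m'=u$.

Let $\Theta_e$ equal $\infty$ with probability $e$ and $0$ otherwise. Its selection probability and risk are
$$S(e,t)=e+(1-e)s(t),\qquad M(e,t)=e(1+t^2)+(1-e)R_0(t).$$
With $\epsilon_*=2\psi/m$, direct calculation gives
$$\partial_tM(e,t)=2m(t)\{e-\epsilon_*(t)\},\qquad M(e,t)=S(e,t)+t\,m(t)\{e-\epsilon_*(t)\}.\tag{3}$$
The function $\epsilon_*$ decreases from 1 to 0. Its inverse $\alpha_*(e)$ is therefore the unique minimizer of $M(e,\cdot)$, and
$$M(e):=\min_tM(e,t)=D(\alpha_*(e)),\qquad\text{where}\quad D(t):=S(\epsilon_*(t),t)=\frac{2\phi(t)}{m(t)}.\tag{4}$$

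Next let $\rho\ge0$. This will be the proportion of knockoffs, and it is zero for the original design. For each $\alpha>0$ with $(1+\rho)R_0(\alpha)<\delta$, define $\tau$ and $\lambda$ by
$$\frac{\sigma^2}{\tau^2}+\frac{R_{\Pi/\tau}(\alpha)+\rho R_0(\alpha)}{\delta}=1,\qquad
\lambda=\alpha\tau\Big(1-\frac{S_{\Pi/\tau}(\alpha)+\rho s(\alpha)}{\delta}\Big).\tag{5}$$
The left side of the first equation is strictly decreasing in $\tau$, so there is a unique root $\tau>\sigma$, continuous in $\alpha$. We call the curve $(\alpha,\tau)$ the *$\rho$-path*. It may begin with points at which $\lambda\le0$.

**Lemma 2.1** (Bayati and Montanari, 2012; Bayati et al., 2013; Miolane and Montanari, 2021). *Each $\lambda>0$ belongs to exactly one point of the 0-path, and $\alpha$ increases continuously to infinity with $\lambda$. Fix $\lambda$ and set*
$$\kappa=1-\|\widehat{\boldsymbol\beta}\|_0/(n+1),\qquad \mathbf d=\widehat{\boldsymbol\beta}+\mathbf X^\top(\mathbf y-\mathbf X\widehat{\boldsymbol\beta})/\kappa,$$
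*so that $\widehat{\boldsymbol\beta}=\eta_{\lambda/\kappa}(\mathbf d)$. Then, in probability, $\lambda/\kappa\to\alpha\tau$ and $\|\mathbf y-\mathbf X\widehat{\boldsymbol\beta}\|/(\kappa\sqrt n)\to\tau$, the empirical law of $(\beta_j,d_j)$ converges weakly to the law of $(\Pi,\Pi+\tau W)$, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/p\to\tau^2R_{\Pi/\tau}(\alpha)$. It suffices that the empirical law of $\boldsymbol\beta$ converge to $\Pi$ together with its second moment.*

Writing $A=R_{\Pi/\tau}(\alpha)$, the limiting risk is
$$\mathcal R(\lambda)=\tau^2A=\delta(\tau^2-\sigma^2)=\frac{\sigma^2\delta A}{\delta-A}.\tag{6}$$
The oracle knows $\Pi$ and attains $\mathcal R_{\rm OL}=\inf_{\lambda>0}\mathcal R(\lambda)$. Donoho, Maleki and Montanari (2011) showed that
$$\sup_\Pi\mathcal R_{\rm OL}=\frac{\sigma^2\delta M(\epsilon)}{\delta-M(\epsilon)}\qquad\text{for }\delta>M(\epsilon).\tag{7}$$

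Our lower bounds use the strong-signal priors $\Pi_{e,\mu}$, $0<e\le\epsilon$. These put mass $e$ at $\mu$, mass $\epsilon-e$ at $1/\mu$, and the rest at zero. If $\mu\to\infty$ and $\tau\ge\sigma$ stays bounded, then $S_{\Pi/\tau}\to S(e,\cdot)$ and $R_{\Pi/\tau}\to M(e,\cdot)$ locally uniformly, while $R_{\Pi/\tau}(t)\to\infty$ if also $t\to\infty$. At the point $\alpha=\alpha_*(e)$ of the 0-path, both $S$ and $R$ are at most $M(e)+o(1)$. Hence
$$\limsup_{\mu\to\infty}\mathcal R_{\rm OL}(\Pi_{e,\mu})\le\frac{\sigma^2\delta M(e)}{\delta-M(e)}\qquad\text{whenever }M(e)<\delta.\tag{8}$$

## 3 Calibration using knockoffs

### 3.1 The procedures

Append $r$ independent $\mathcal N(0,\mathbf I/n)$ columns to $\mathbf X$, where $r\to\infty$ and $r/p\to\rho\ge0$. Lemma 2.1 applies to the augmented design, whose equations are those of the $\rho$-path. The knockoffs are exchangeable with the null variables. The selected fractions of knockoffs and of original variables therefore tend to $s(\alpha)$ and $S_{\Pi/\tau}(\alpha)$.

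The knockoff estimate of the false discovery proportion (FDP) tends to $\pi s(\alpha)/S_{\Pi/\tau}(\alpha)$, where $\pi$ is the limit of the estimated null proportion. The true FDP tends to the same expression with $\pi=1-\epsilon$. We consider the rules
$$\lambda_C=\inf\{\lambda>\lambda_0:\ S_{\Pi/\tau}(\alpha)\ge C(\alpha)\text{ on the }\rho\text{-path}\}$$
with a floor $\lambda_0\ge0$, for two boundaries $C$.

* **Fixed level: $C=s/q$, with $0<q<1$.** This is the rule of WBC with $\pi=1$. Another value of $\pi$ replaces $q$ by $q/\pi$.
* **Critical level: $C=D$.** Estimate the null proportion at the current penalty, so that $\pi=(1-S)/(1-s)$. The estimated FDP is then $s(1-S)/(uS)$. It decreases in $S$ and equals $q_*(\alpha)$ at $S=D(\alpha)$. So this rule requires the estimated FDP to be at most $q_*(\alpha)$.

As in WBC, the chosen penalty is applied to the original design, and the risk inflation is
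$$\nu=\sup_{\Pi:\ \mathbb P(\Pi\ne0)=\epsilon}\ \frac{\mathcal R(\lambda_C)}{\mathcal R_{\rm OL}}.$$
We write $\nu(q)$ for the fixed level. Define $\alpha_q(e)$ by $S(e,\alpha_q)=s(\alpha_q)/q$, that is,
$$s(\alpha_q(e))=\frac{qe}{1-q+qe},\qquad\text{and put}\qquad M_q(e)=\min_{t\ge\alpha_q(e)}M(e,t).$$

### 3.2 Comparison with infinitely strong signals

Throughout this subsection, $0<\mathbb P(\Theta\ne0)\le\epsilon$. The idea is to compare $\Theta$ with the two-point signal $\Theta_e$ that makes the same number of selections at a given threshold.

**Lemma 3.1.** *Fix $t>0$ and define $e\in(0,\epsilon]$ by $S_\Theta(t)=S(e,t)$.*

*(a) $S_\Theta\ge S(e,\cdot)$ on $[0,t]$, and $S_\Theta\le S(e,\cdot)$ on $[t,\infty)$.*

*(b) $R_\Theta(t)\ge M(e,t)$. In particular, if $S_\Theta(t)\ge D(t)$, then $R_\Theta(t)\ge S_\Theta(t)$.*

*(c) $R_\Theta'(t)<0$ if $S_\Theta(t)<D(t)$, and $R'_\Theta(t)>0$ if $S_\Theta(t)\ge2s(t)$.*

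*Proof.* The likelihood ratio of $|\Theta+W|$ to $|W|$ is $L(x)=\mathbb E[\exp(-\Theta^2/2)\cosh(\Theta x)]$, which is nondecreasing. Hence $1-e=\mathbb E[L(|W|)\mid |W|\le t]$ is nondecreasing in $t$. This is (a).

Part (b) follows from (a), (1) and (3), since $S_\Theta(t)\ge D(t)$ means $e\ge\epsilon_*(t)$.

By (a), $S'_\Theta(t)\le\partial_tS(e,t)$. So (1) gives $R_\Theta'(t)\le\partial_tM(e,t)$, which is negative when $e<\epsilon_*(t)$. For the last claim, use
$$S_\Theta(t)-s(t)=\mathbb E\int_0^{|\Theta|}\{\phi(t-x)-\phi(t+x)\}\,dx\tag{9}$$
together with the following consequence of (2):
$$R'_\Theta(t)=-4\psi(t)+\mathbb E\int_0^{|\Theta|}2x\{\phi(t-x)+\phi(t+x)\}\,dx .$$
Since $\tanh(tx)\le tx$, we obtain $tR_\Theta'\ge2(S_\Theta-s)-4t\psi=2(S_\Theta-2s+R_0)$. ∎

The next lemma says that, after calibration, stronger signals have larger risk, even though they receive a lower threshold.

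**Lemma 3.2.** *Let $C=s/q$ or $C=D$. The function $S_\Theta-C$ has a single zero $t_C(\Theta)$ in $(0,\infty)$, and is negative before it and positive after it. If $|\Theta|\le|\Theta'|$, then*
$$t_C(\Theta)\ge t_C(\Theta'),\qquad R_\Theta(t_C(\Theta))\le R_{\Theta'}(t_C(\Theta')).$$

*Proof.* By (9),
$$\frac{S_\Theta(t)-s(t)}{t\phi(t)}=2\,\mathbb E\int_0^{|\Theta|}\exp(-x^2/2)\frac{\sinh(tx)}{t}\,dx .$$
This increases strictly from a value below 2 to infinity. In contrast, $(C-s)/(t\phi)$ decreases. For $C=s/q$ it starts at infinity. For $C=D$ it equals $2(\psi/\phi)(u/t)(1/m)$, a product of decreasing functions that starts at 2. This proves the single crossing.

Let $t$ and $t'$ be the crossings for $\Theta$ and $\Theta'$. As $S_\Theta\le S_{\Theta'}$, we have $t\ge t'$. Both boundaries satisfy
$$C'(x)+xC(x)\le0,\tag{10}$$
because $s'=-2\phi\le-xs$ and $D'=-(x+u/m)D$. In (1), bound $S_\Theta$ by $S_{\Theta'}$ on $[0,t']$ and by $C$ on $[t',t]$. This gives
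$$R_\Theta(t)-R_{\Theta'}(t')\le2\int_{t'}^t\{C'(x)+xC(x)\}\,dx\le0.\qquad∎$$

**Lemma 3.3.** *Let $C=s/q$, $t=t_C(\Theta)$ and $0<b\le t$. There is $e\in(0,\epsilon]$ such that*
$$R_\Theta(b)\ge M(e),\qquad R_\Theta(t)-R_\Theta(b)\le M_q(e)-M(e).$$
*Consequently $R_\Theta(t)/R_\Theta(b)\le M_q(e)/M(e)$. Moreover, $M_q(e)/M(e)\le1+2\log(1/q)$ for every $e$.*

*Proof.* Choose $e$ with $S_\Theta(b)=S(e,b)$. Lemma 3.1(a) gives $b\le\alpha_q(e)\le t$. Bound $S_\Theta$ by $S(e,\cdot)$ on $[b,\alpha_q(e)]$ and by $C$ on $[\alpha_q(e),t]$. Then (1) and (10) give
$$R_\Theta(t)-R_\Theta(b)\le M(e,\alpha_q(e))-M(e,b).$$
If $\alpha_q(e)\le\alpha_*(e)$, the right side is nonpositive and $M_q(e)=M(e)$. Otherwise it is at most $M_q(e)-M(e)$. The bound $R_\Theta(b)\ge M(e)$ is Lemma 3.1(b).

For the last claim, assume $a=\alpha_*(e)<\alpha_q(e)$. On $[a,\alpha_q(e)]$ we have $S(e,x)\le\min\{M(e),s(x)/q\}$. Also $s(x)\le M(e)\exp\{(a^2-x^2)/2\}$, by (4) and (10). Therefore
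$$S(e,x)\le G(x):=M(e)\min\big[1,\ q^{-1}\exp\{(a^2-x^2)/2\}\big],$$
with equality at $x=a$. By (1),
$$M_q(e)-M(e)\le2\int_a^{\alpha_q(e)}\{G'(x)+xG(x)\}\,dx\le2M(e)\log(1/q).\qquad∎$$

### 3.3 The stopping point

**Lemma 3.4.** *For either boundary, exactly one point $(t,\tau)$ of the $\rho$-path has $S_{\Pi/\tau}(t)=C(t)$. Along the path, $S<C$ for $\alpha<t$ and $S>C$ for $\alpha>t$. With $t_\epsilon=\alpha_q(\epsilon)$ for the fixed level and $t_\epsilon=\alpha_*(\epsilon)$ for the critical level,*
$$t\ge t_\epsilon,\qquad R_{\Pi/\tau}(t)\le M(\epsilon,t_\epsilon).$$

*Proof.* For large $\alpha$, the bound $R_\mu\le R_0+\mu^2$ shows that $\tau$ is bounded, so $S>C$. At the other end of the path there are two cases. If $\alpha\to0$, then eventually $\alpha<t_C(\Pi/\sigma)\le t_C(\Pi/\tau)$. If $\alpha$ has a positive limit, then $\tau\to\infty$ and $S\to s$. In both cases $S<C$, so a crossing exists.

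Suppose two crossings had $\tau_1<\tau_2$. By Lemma 3.2, the left side of the first equation in (5) would be strictly larger at $\tau_1$, which is impossible. Crossings with equal $\tau$ coincide, by the same lemma. The final inequalities follow by comparing $\Pi/\tau$ with $\Theta_\epsilon$. ∎

Thus $\lambda_C$ is the larger of $\lambda_0$ and the penalty at the crossing. If the rule is run with actual counts on a fixed finite grid of penalties that straddles and avoids $\lambda_C$, it selects the first grid point above $\lambda_C$ with probability tending to one.

## 4 Risk inflation analysis

### 4.1 The critical level

**Theorem 4.1 (a universal bound at the critical level).** *Let $\rho=0$ and $\lambda_0=0$.*

*(i) For every $\Pi$, $\delta$ and $\sigma$, the limiting FDP at $\lambda_D$ is at most $q_*(\alpha)$, and*
$$\mathcal R(\lambda_D)\le\tfrac54\,\mathcal R_{\rm OL}.$$

*(ii) For every $\epsilon$ with $M(\epsilon)<\delta$, the worst-case risk $\sup_\Pi\mathcal R(\lambda_D)$ equals the oracle's worst-case risk (7).*

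*(iii) Let $q(\cdot)$ be continuous, with $q(a)<q_*(a)$ for some $a>0$. There are $\epsilon$ and $\delta$ for which every choice $\lambda=\lambda(\Pi)$ whose limiting FDP is at most $q(\alpha)$ has infinite risk inflation.*

Since $q_*(a)\to1$ as $a\to\infty$, part (iii) excludes every constant level below one, even for a rule that knows $\Pi$. The key to part (i) is that any gain from raising the threshold is cancelled by a 25% increase in signal energy.

**Lemma 4.2.** *If $R_\Theta(a)\ge D(a)$, then for all $b\ge a$ and $c\ge1$,*
$$R_{c\Theta}(b)\ge\min(1,\tfrac45c^2)\,R_\Theta(a).$$

*Proof.* Since $R_\mu$ is nonnegative, increasing and concave in $\mu^2$, it suffices to take $c^2=5/4$. Put
$$\gamma=\frac{D(a)-R_0(b)}{D(a)-R_0(a)}\ge1 .$$
The Appendix proves the elementary inequality
$$\gamma\,u(a)<\tfrac54\,u(b).\tag{11}$$
We claim that for all $\mu\ge0$,
$$H(\mu):=R_{c\mu}(b)-R_0(b)-\gamma\{R_\mu(a)-R_0(a)\}\ge0 .$$
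Clearly $H(0)=0$. With $e=\epsilon_*(a)$ we have $eH(\infty)=M(e,b)-M(e,a)\ge0$. By (2), $H'(\mu)=2\mu h(\mu)$, where
$$h(\mu)=c^2\,\mathbb P(|c\mu+W|\le b)-\gamma\,\mathbb P(|\mu+W|\le a)=\mathbb E\,k(\mu+W/c),$$
$$k(x)=c^2\,\mathbf 1\{|x|\le b/c\}-\gamma\,\mathbb P\big(|x+\sqrt{1-c^{-2}}\,W|\le a\big).$$
The function $k$ is even, increasing on $[0,b/c]$ and negative beyond. So it changes sign at most four times on the line. Gaussian convolution does not increase the number of sign changes (Karlin, 1968). Hence the even function $h$ changes sign at most twice on $(0,\infty)$.

Now $h(0)>0$ by (11), and $h(\mu)<0$ for large $\mu$ because $c>1$. There is therefore exactly one sign change. So $H$ first increases and then decreases to a nonnegative limit, which proves the claim.

Averaging over $|\Theta|$ gives
$$R_{c\Theta}(b)\ge D(a)+\gamma\{R_\Theta(a)-D(a)\}\ge R_\Theta(a).\qquad∎$$

*Proof of Theorem 4.1.* Let $(a,\tau)$ be the crossing, and put $\Theta=\Pi/\tau$ and $A=R_\Theta(a)$. By Lemma 3.1(b) and (5),
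$$D(a)=S_\Theta(a)\le A<\delta .$$
The penalty at the crossing is thus positive and equals $\lambda_D$. The FDP bound holds because $1-\epsilon\le(1-S_\Theta(a))/u(a)$.

Take any point $(b,\tau_b)$ of the path with smaller risk. Put $c=\tau/\tau_b$ and $B=R_{c\Theta}(b)$. By (6), $c>1$ and $B<A$. If $b\le a$, Lemmas 3.1(c) and 3.2 would give $B\ge R_\Theta(b)\ge A$. So $b>a$, and Lemma 4.2 applies. Since $B<A$, it yields $B\ge\frac45c^2A$. The ratio of the two risks is $c^2A/B\le5/4$. This proves (i).

Lemma 3.4 gives $A\le M(\epsilon)$, and (ii) follows from (6) and (7).

For (iii), set $\epsilon=\epsilon_*(a)$. The function $F(t)=(1-\epsilon)s(t)/S(\epsilon,t)$ satisfies $F(a)=q_*(a)>q(a)$. Choose $\delta>M(\epsilon)$ so close to $M(\epsilon)$ that $F>q(\cdot)$ on $J=\{t:M(\epsilon,t)\le\delta\}$.

Take $\Pi_{\epsilon,\mu}$ with $\mu\to\infty$. The oracle risk is bounded, by (8). If the risk of the rule were bounded along a subsequence, then $\tau$ would be bounded. By (5), $\alpha$ would then have a limit point $t\in J$. Passing to the limit in the FDP constraint would give $F(t)\le q(t)$, a contradiction. ∎

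The same lemmas locate the oracle. Implicit differentiation of (5) shows that $d\tau/d\alpha$ has the sign of $R'_{\Pi/\tau}(\alpha)$ on the 0-path. By Lemmas 3.1(c) and 3.4, the oracle risk is attained at a positive penalty where $D\le S<2s$. So, for every signal distribution, the FDP of the best-predicting Lasso lies between $(1-\epsilon)/2$ and $q_*(\alpha)$.

### 4.2 A fixed level

We return to the procedure of WBC, with any $\rho\ge0$. Define
$$\delta_{q,\rho}(e)=M(e,\alpha_q(e))+\rho R_0(\alpha_q(e)),$$
and consider the condition
$$(1+\rho)\Big(\frac{D(t)}{s(t)}-1\Big)<\frac1q-1\qquad\text{for all }t\ge\alpha_q(\epsilon).\tag{12}$$
The Appendix shows that
$$s(t)\le D(t)<\tfrac32s(t),\qquad D(t)/s(t)\to1\quad(t\to\infty).\tag{13}$$
Hence (12) holds for every $\epsilon$ if $q\le2/(3+\rho)$. It also holds for every $q<1$ once $\epsilon$ is small enough.

At $t=\alpha_q(e)$ we have $eu=(1/q-1)s$ and $\epsilon_*u=D-s$. So (12) says that $e>(1+\rho)\epsilon_*(\alpha_q(e))$ for all $e\le\epsilon$. By (3) and the identity $s-R_0=tm\epsilon_*$, it implies
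$$\alpha_q(e)>\alpha_*(e),\qquad \delta_{q,\rho}(e)>M(e),\qquad\delta_{q,\rho}(e)>(1/q+\rho)\,s(\alpha_q(e)).\tag{14}$$
In particular, $\delta_{q,0}=M_q$ for $q\le2/3$.

**Theorem 4.3 (phase transition).**

*(i) If $\lambda_0>0$ and $\delta>\delta_{q,\rho}(\epsilon)$, then $\nu(q)<\infty$.*

*(ii) If (12) holds and $\delta\le\delta_{q,\rho}(\epsilon)$, then $\nu(q)=\infty$ for every $\lambda_0\ge0$.*

*Proof.* Let $(t,\tau')$ be the crossing on the $\rho$-path, and put $\Theta=\Pi/\tau'$ and $A=R_\Theta(t)$. Let $(\alpha,\tau)$ be the point of the 0-path with penalty $\lambda_C$.

(i) All implied constants below are independent of $\Pi$. By Lemma 3.4, $t\ge\alpha_q(\epsilon)$ and $A+\rho R_0(t)\le\delta_{q,\rho}(\epsilon)$. Hence $\tau'=O(1)$. Lemma 3.1(b) gives $A-R_0(t)\ge(1/q-1)t^2s(t)$. Since $R_0\le s$, both $s(t)$ and $A$ are $O(A-R_0(t))$.

We first bound the oracle from below. For $b\ge t$, (2) gives $R_\Theta(b)\ge A-R_0(t)$. For $b\le t$, Lemma 3.3 applies. Thus $A=O(\inf_bR_\Theta(b))$. A point $(b,\tau_b)$ of the 0-path has risk at least $\sigma^2R_\Theta(b)$ if $\tau_b\le\tau'$. Otherwise its risk is at least $\delta(\tau'^2-\sigma^2)\ge\sigma^2A$. So $A=O(\mathcal R_{\rm OL})$, and it remains to prove $\mathcal R(\lambda_C)=O(A)$. Fix a large constant $T$.

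*Case $t\le T$.* Here $A$ is bounded below and $\lambda_0\le\lambda_C=O(1)$, so we need only bound $\tau$. If $\alpha\ge\alpha_*(\epsilon)$, then $S_{\Pi/\tau}(\alpha)\le M(\epsilon)<\delta$, and
$$\lambda_C\ge\alpha_*(\epsilon)\,\tau\,(1-M(\epsilon)/\delta).$$
If $\alpha<\alpha_*(\epsilon)$, then (1) and (3) give $R_{\Pi/\tau}(\alpha)-S_{\Pi/\tau}(\alpha)\le M(\epsilon,\alpha)-S(\epsilon,\alpha)<0$. By (5), $\lambda_C\le\alpha\sigma^2/\tau$. Either inequality bounds $\tau$.

*Case $t>T$.* Let $|x-t|\le1/t$, and let $\tau(x)$ and $\lambda(x)$ refer to the 0-path. We have $S_\Theta(x)\le s(t-1/t)/q=O(s(t))$, so (1) gives $R_\Theta(x)=A+O(s(t))$. Both terms on the left of the first equation in (5) decrease in $\tau$. Therefore
$$\Big|\frac{\sigma^2}{\tau(x)^2}-\frac{\sigma^2}{\tau'^2}\Big|\le\frac{|R_\Theta(x)-A-\rho R_0(t)|}{\delta}=O(s(t)),$$
and $\tau(x)=\tau'+O(s(t))$.

Next, $\mathbb P(|\Theta|>t/4)\le2S_\Theta(t/4)\le2s(t/4)/q$. As $\tau'/\tau(x)\le2$, it follows that $S_{\Pi/\tau(x)}(x)=O(s(t/4))$. Consequently
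$$\lambda(x)=x\tau'\{1+O(s(t/4))\},\qquad\lambda_C=t\tau'\{1+O(s(t))\}.$$
For large $T$ this gives $\lambda(t-1/t)<\lambda_C<\lambda(t+1/t)$, so $|\alpha-t|\le1/t$. Then
$$\mathcal R(\lambda_C)=\delta(\tau'^2-\sigma^2)+O(s(t))=\tau'^2\{A+\rho R_0(t)\}+O(s(t))=O(A).$$

(ii) The function $\delta_{q,\rho}$ is continuous and vanishes at $0+$. Choose $e\le\epsilon$ with $\delta_{q,\rho}(e)=\delta$, and take $\Pi_{e,\mu}$ with $\mu\to\infty$. By (14) and (8), the oracle risk is bounded.

If $\tau'$ were bounded along a subsequence, then $t\to\alpha_q(e)$ and $A+\rho R_0(t)\to\delta$, contradicting (5). So $\tau'\to\infty$. Moreover $t\ge t_C(\Pi/\sigma)\to\alpha_q(e)$. The last inequality in (14) now gives
$$\lambda_C\ge t\tau'\{1-(1/q+\rho)s(t)/\delta\}\to\infty .$$
Since $\alpha\tau\ge\lambda_C$, we conclude that $\mathcal R(\lambda_C)\ge\frac e2\min(\mu,\lambda_C)^2\to\infty$. ∎

The proof also covers a conservative estimate of the null proportion, with limit $\pi\in[1-\epsilon,1]$. The effective level then lies in $[q,q/(1-\epsilon)]$. The constants in (i) are uniform over any compact range of levels on which its hypothesis holds. In the example of WBC, where $\epsilon=0.1$, $q=0.7$ and $\delta=1$, we have $\delta_{q/\pi,\rho}(\epsilon)<1/2$ for $\rho\le1$. Their $\nu(q)$ is therefore finite.

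On the other hand, fix any $q<1$ and any $\rho$. For small $\epsilon$, the effective level is below $(1+q)/2$, and (12) holds at that level. Lowering a level only increases $\lambda_C$, so the proof of (ii) applies. Hence no $q$ gives finite inflation for all $(\epsilon,\delta)$.

At conventional levels, the supremum over $\Pi$ can be evaluated.

**Theorem 4.4 (exact risk inflation).** *Let $\rho=0$, $\lambda_0=0$ and $q\le1/7$. If $\delta>M_q(\epsilon)$, then*
$$\nu(q)=\sup_{0<e\le\epsilon}\ \frac{M_q(e)}{M(e)}\cdot\frac{\delta-M(e)}{\delta-M_q(e)}.$$
*Otherwise $\nu(q)=\infty$.*

*Proof.* The infinite case is Theorem 4.3(ii). For the finite case we use a fact proved in the Appendix:
$$g=M_q-M\ \text{ is increasing on }(0,1)\text{ when }q\le1/7.\tag{15}$$
Let $(t,\tau)$ be the crossing, $\Theta=\Pi/\tau$ and $A=R_\Theta(t)\le M_q(\epsilon)$. The penalty at the crossing is positive, by (13) and Lemma 3.1(b). Choose $e\le\epsilon$ with $M_q(e)=A$.

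Take a point $(b,\tau_b)$ with smaller risk, and put $c=\tau/\tau_b>1$ and $B=R_{c\Theta}(b)<A$. Let $t_1=t_C(c\Theta)$. Lemma 3.2 gives $A\le R_{c\Theta}(t_1)$. By Lemma 3.1(c), $R_{c\Theta}$ increases on $[t_1,\infty)$, so $b<t_1$.

Lemma 3.3 now supplies $e_1$ with $B\ge M(e_1)$ and $A-B\le g(e_1)$. If $e_1\ge e$, then $B\ge M(e)$. If $e_1<e$, then (15) gives $B\ge A-g(e)=M(e)$. By (6), the risk ratio is at most the displayed expression at $e$.

Conversely, for $\Pi_{e,\mu}$ the value $\tau$ stays bounded, $t\to\alpha_q(e)$ and $A\to M_q(e)$. With (8), this gives the matching lower bound. ∎

## 5 Prediction with finite-sample FDR control

On the Lasso path, a stringent level forces a large penalty. The resulting bias raises the effective noise $\tau$, which forces a still larger penalty. This feedback disappears if we fit first and select afterwards. Ranking variables by fitted coefficients is known to improve power (Wang and Janson, 2022; Weinstein et al., 2023). We now determine what it does for prediction.

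Take $r\to\infty$ knockoffs with $r/p\to0$. Fit the augmented Lasso at a penalty $\lambda$ that is fixed, or chosen by a rule invariant under permutations of the $p+r$ columns. Compute $\kappa$ and $\mathbf d$ as in Lemma 2.1, and put $T_j=|d_j|$. Let $\hat t$ be the smallest $t\in\{T_1,\dots,T_p\}$ with
$$\frac{p}{1+r}\cdot\frac{1+|\{j>p:T_j\ge t\}|}{|\{j\le p:T_j\ge t\}|}\le q,$$
or $\infty$ if there is none. Report
$$\widehat{\mathcal S}=\{j\le p:T_j\ge\hat t\},\qquad\widetilde\beta_j=\eta_{\max(\hat t,\lambda/\kappa)}(d_j).$$
The estimate vanishes outside $\widehat{\mathcal S}$.

**Theorem 5.1.** *This procedure has $\mathrm{FDR}\le q$ for all $n,p$ and $\boldsymbol\beta$. For each fixed $\lambda$, its loss $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|^2/p$ converges in probability to a limit no larger than $\nu^\sharp\mathcal R(\lambda)$, where*
$$\nu^\sharp=\sup\Big\{\frac{M_q(e)}{M(e)}:\ 0<e\le\epsilon,\ M(e)<\delta\Big\}\le1+2\log(1/q).$$
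*When $\lambda$ minimizes $\mathcal R$, its risk inflation is exactly $\nu^\sharp$.*

*Proof.* The joint law of the $T_j$ is invariant under permutations of the null and knockoff indices. Theorem 3.1 of WBC states that this threshold controls the FDR under that invariance.

Let $(\alpha,\tau)$ correspond to $\lambda$, and put $\Theta=\Pi/\tau$ and $t=t_{s/q}(\Theta)$. By Lemma 2.1 and exchangeability, the ratio defining $\hat t$, evaluated at $\tau x$, converges locally uniformly to $s(x)/S_\Theta(x)$. Lemma 3.2 then gives $\hat t\to\tau t$ in probability.

The Lasso's squared coordinate errors converge both in empirical law and in empirical mean, so they are asymptotically uniformly integrable. Since $|\widetilde\beta_j-\widehat\beta_j|\le\hat t$, the same holds for $\widetilde{\boldsymbol\beta}$. Its loss therefore converges to $\tau^2R_\Theta(\max(\alpha,t))$.

If $t\le\alpha$, this equals $\mathcal R(\lambda)$. Otherwise apply Lemma 3.3 with $b=\alpha$, noting that $M(e)\le R_\Theta(\alpha)<\delta$. This proves the upper bound.

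For sharpness, take $\Pi_{e,\mu}$ with $M(e)<\delta$, and an optimal $\lambda$. By (8), $\tau$ is bounded and $R_\Theta(\alpha)\le M(e)+o(1)$. Also $t\to\alpha_q(e)$, so $R_\Theta(\max(\alpha,t))\ge M_q(e)-o(1)$. ∎

No knowledge of $\Pi$ or $\sigma$ is needed to choose $\lambda$. Minimizing the estimate of $\tau$ in Lemma 2.1 over a finite grid is permutation invariant. By (6), it selects a best grid point with probability tending to one. A sufficiently wide and fine grid comes arbitrarily close to $\mathcal R_{\rm OL}$.

The bound improves with sparsity. If $t=\alpha_q(e)>a=\alpha_*(e)$, then
$$M_q(e)-M(e)\le e(t^2-a^2)\le2e\log\frac{s(a)}{s(t)}\le2e\log\frac{M(e)}{qe}.$$
The ratio $e/M(e)$ is at most one. It increases with $e$ because $M$ is concave, and it vanishes as $e\to0$ because $M(e)\ge e\,\alpha_*(e)^2$. Thus $\nu^\sharp\to1$ as $\epsilon\to0$, for every fixed $q$ and uniformly in $\delta$. For $q\le1/3$ we also obtain
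$$\nu^\sharp\le1+\frac{2\epsilon}{M(\epsilon)}\log\frac{M(\epsilon)}{q\epsilon}.\tag{16}$$

**Theorem 5.2 (a lower bound for all procedures).** *Fix $\epsilon$ and $\delta>M(\epsilon)$. Suppose that a procedure, which may depend on $\Pi$, returns a set $\widehat{\mathcal S}$ with $\mathrm{FDR}\le q$ and an estimate vanishing outside $\widehat{\mathcal S}$. As $q\to0$, its risk inflation is at least*
$$(1-o(1))\Big(1-\frac{M(\epsilon)}{\delta}\Big)\frac{2\epsilon}{M(\epsilon)}\log\frac1q .$$

*Proof.* Let the nonzero coefficients equal $\mu\sigma$, and let $J$ be a uniformly chosen index. Since $|\widehat{\mathcal S}|\le p$,
$$\mathbb P(J\in\widehat{\mathcal S}\mid\beta_J=0)\le q/(1-\epsilon)=:\Phi(-z).$$
Given $J$, $\mathbf X$ and $\boldsymbol\beta_{-J}$, testing $\beta_J=0$ against $\beta_J=\mu\sigma$ is a Gaussian shift problem with shift $\mu\|\mathbf X_J\|\to\mu$. By the Neyman–Pearson lemma,
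$$\liminf\mathbb P(J\notin\widehat{\mathcal S}\mid\beta_J\ne0)\ge\Phi(z-\mu).$$
The missed signals thus contribute at least $\epsilon\mu^2\sigma^2\Phi(z-\mu)$ to the limiting expected loss. Their contribution is a bounded random variable, so the bound also applies to any constant limit in probability of the loss. Take $\mu=z-\sqrt z$, use $z^2\sim2\log(1/q)$, and divide by (7). ∎

Letting $\delta$ grow shows that the leading term of (16) is optimal, at every sparsity, among bounds uniform in $\delta$. Letting $\epsilon\to1$ as well shows that the constant 2 in $1+2\log(1/q)$ cannot be reduced.

## 6 Discussion

The link between FDR control and estimation survives under linear sparsity, but the level matters. On the Lasso path, $q_*$ separates a loss of at most 25% from an unbounded one. That level is too high for most scientific reporting. When a conventional level is required, the model should be fitted at a predictive penalty and filtered afterwards, at a cost logarithmic in $1/q$.

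Some questions remain. We do not claim that $5/4$ is the sharp constant. Theorem 4.3 gives the exact boundary under (12) and only a sufficient condition otherwise, and Theorem 4.4 is proved only for $q\le1/7$ and $\rho=0$. Section 4 concerns the limits that define $\nu$ in WBC, which count active variables rather than variables that have ever entered; its FDP statements are asymptotic. Finally, our comparisons rely on the effective estimator acting on each coordinate separately, which fails for correlated designs.

## Appendix: Proofs

We use the standard facts that $\psi/\phi$ and $\psi(t)/\Phi(-t)$ are decreasing. Put
$$v(t)=1-\frac{2t\phi(t)}{u(t)}=\mathbb E[W^2\mid|W|\le t]\le t^2/3 .$$
Then $m/u=t+(1-v)/t$ and $tv'=(1-v)(t^2-v)$.

*Proof of (11).* We begin with two bounds, valid for $a>0$:
$$\frac{R_0(a)}{2\psi(a)}\le\frac{13}{5a+9},\qquad v(a)<P(a):=\frac{4a}{13}+\frac{7a^2}{117}.\tag{17}$$

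For the first, let $I_j=\mathbb E(W-a)_+^j/j!$ and $h_j=I_j/I_{j-1}$, so that $R_0/(2\psi)=2h_2$. Integration by parts gives $1/h_j=a+(j+1)h_{j+1}$. As an iterated tail integral of $\phi$, the function $I_4$ is log-concave, and hence $h_4\le h_3$. Therefore
$$h_3\ge\frac{\sqrt{a^2+16}-a}{8}\ge\frac{6-a}{13},$$
where we used $13\sqrt{a^2+16}\ge5a+48$. It follows that $1/h_2=a+3h_3\ge(10a+18)/13$.

The second bound holds near zero. At a first point of equality we would have $P'\le v'=(1-P)(a-P/a)$. Expanding and rounding the coefficients downward gives
$$P'-(1-P)(a-P/a)\ge0.615-0.916a+0.270a^2+0.056a^3 .$$
Since $a^3\ge2.4a^2-1.44a$, the right side is at least $0.615-0.997a+0.4044a^2$. This quadratic has negative discriminant, so it is positive. That contradiction proves (17).

Now evaluate functions at $a$ unless otherwise indicated, and put
$$w=\frac{R_0(a)-R_0(b)}{2\psi},\qquad N=a+\frac um,\qquad \zeta=\frac\phi u .$$
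By (17), $0\le w\le13/(5a+9)$. Since $D-R_0=2\psi N$, we have $\gamma=1+w/N$. Since $R_0'=-4\psi$, $u'=2\phi$ and $\psi/\phi$ decreases, we also have $u(b)/u(a)\ge1+w\zeta$. So (11) follows if $w(4/N-5\zeta)<1$.

With $y=a^2+1-v$ we have $N=a(1+y)/y$ and $\zeta=(1-v)/(2a)$. Using $4y/(1+y)\le(9+y)/4$ and then (17),
$$a\Big(\frac4N-5\zeta\Big)=\frac{4y}{1+y}-\frac52(1-v)\le\frac{a^2+9v}{4}<\frac{a(5a+9)}{13}.\qquad∎$$

*Proof of (13).* We have
$$\frac{D}{s}-1=\frac{\psi(t)}{\Phi(-t)}\cdot\frac um .$$
The first factor is at most $\sqrt{2/\pi}$. Also $m/u\ge2t/3+1/t\ge\sqrt{8/3}$. The product is therefore at most $\sqrt{3/(4\pi)}<1/2$, and it tends to zero. ∎

*Proof of (15).* Put $t=\alpha_q(e)$ and $a=\alpha_*(e)<t$. The definition of $\alpha_q$ gives $dt/de=-s(t)u(t)/(2e\phi(t))$. Also $\partial_eM(e,x)=1+x^2-R_0(x)$, whose derivative in $x$ is $2m(x)$. Using $0\le\partial_tM\le2em$ and $ms/(2\phi)=s/D\le1$,
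$$g'(e)=2\int_a^tm(x)\,dx+\partial_tM(e,t)\frac{dt}{de}\ge2\int_a^tm(x)\,dx-2 .$$
By (13), $m=(s/D)(-\log s)'\ge\frac23(-\log s)'$. Again by (13),
$$s(a)\ge\tfrac23S(e,a)\ge\tfrac23S(e,t)=\frac{2s(t)}{3q}.$$
For $q\le1/7$ this gives $g'(e)\ge\frac43\log\frac{14}3-2>0$. ∎
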